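# Unreliable by Design: When Does a Supplier Use Random Quality to Cut Out the Intermediary?

Claude

*Autonomous unpublished manuscript*

## Abstract

A supplier of generative tools chooses how reliable its product is, as well as what it costs. We add this choice to the supply chain model of Ali, Immorlica, Jagadeesan, and Lucier, where an intermediary produces content once and offers it to $C$ identical consumers for a fixed fee. A monopolist supplier with convex costs is the only source of content. It posts any menu of lotteries over quality, and anyone may buy repeatedly. We solve the supplier's problem exactly.

When indifferent consumers all act alike, we characterize the costs at which the supplier shuts out the intermediary by making quality random. For costs $\nu w^\beta$, low-cost disintermediation then begins at $\nu$ of order $C^{-(\beta-1)/\beta}$, compared with $O(C^{-(\beta-1)})$ under per-token pricing. Randomization multiplies profit by up to $\beta$, and the intermediary's presence divides welfare by up to $(C+1)^2/(4C)$. Both bounds are tight. When indifferent consumers can instead split, a further menu can be optimal. In that case, for $\beta\ge2$ and large $C$, the intermediary is driven out, returns, and is driven out again as costs fall.

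## 1 Introduction

Content creators and their audiences increasingly buy the same production tools. A creator pays for one output and distributes it to everyone, whereas consumers who use the tools directly pay for one output each. The creator is therefore both a customer of the tool's supplier and a competitor.

Ali, Immorlica, Jagadeesan, and Lucier [2025], henceforth AIJL, show that such an intermediary survives on an interval of production costs. Their suppliers sell a deterministic technology at a price per token. With competing suppliers, an active intermediary improves welfare. A monopolist supplier lets the intermediary survive down to even lower costs than competition does.

A supplier controls much more than a price per token. It can withhold quality levels, price them nonlinearly, and decide how often a request is served by its best model. In this work, we ask: *if the supplier can design the product, what does it sell, and does it keep the intermediary?*

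One might expect unreliable tools to protect the intermediary, who can discard bad outputs and spread the cost of retrying over a large audience. We find that the supplier can use unreliability to remove the intermediary. A consumer values every unit of quality in an exceptional output, but the intermediary earns the same fixed fee from an exceptional output as from an adequate one. Concentrating quality in rare outputs thus preserves its value to consumers and lowers its value to the intermediary.

**Model and results overview.** We use AIJL's monopolist setting, with no manual production. There are $C$ identical consumers, the fee is $\alpha$, and quality $w$ has convex cost $\nu g(w)$. The supplier posts one menu of priced lotteries, from which everyone can buy repeatedly and adaptively. In the base model, as in AIJL, indifferent consumers all make the same choice. Our findings are as follows.

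- **One item is optimal, and it may have to be random.** The supplier either sells quality $\alpha$ to the intermediary for its entire revenue, or sells directly to consumers. On an explicit range of costs, the direct product must be a lottery between quality $\alpha$ and an inefficiently high quality (Theorems 1 and 3).

- **Disintermediation comes polynomially earlier.** For $g(w)=w^\beta$, the lower survival threshold rises from $O(C^{-(\beta-1)})$ to $\Theta(C^{-(\beta-1)/\beta})$ (Theorem 2). Nonlinear prices without randomness do not have this effect (Theorem 4).

- **The value of unreliability is governed by the elasticity of cost.** Lotteries multiply profit by at most the elasticity of $g$ at $\alpha C$. For $g(w)=w^\beta$ this factor is $\beta$, and it is approached in large markets (Theorem 4).

- **An inactive intermediary can destroy most of the surplus.** Relative to a market with no intermediary, the worst-case welfare loss is a factor of exactly $(C+1)^2/(4C)$ (Theorem 5).

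**Model extensions.** The assumption that indifferent consumers act alike matters, so we also solve the problem without it (Section 5.1). The supplier can then leave the intermediary a rent on cheap content, which dissuades it from copying a premium product. For power costs with $\beta\ge2$ and large $C$, a lottery is still optimal on a narrower range, and the intermediary returns once costs fall further.

Section 5.2 instead requires that no second intermediary could profitably enter. This restores the base solution however ties are broken. In large markets with power costs, lotteries then beat deterministic menus on a wide range of costs, even if consumers' values differ by a bounded factor.

### 1.1 Related work

Our question lies between work on *markets for generative AI*, *pricing goods that can be shared*, and *selling lotteries*.

**Markets for generative AI.** AIJL is the closest work, and we take our players, costs, and fixed fee from it. Bergemann, Bonatti, and Smolin [2025] design menus that screen the users of a language model. Luo et al. [2026] study when a platform's own AI displaces its creators. Our supplier faces a different problem, since one of its buyers can redistribute an output to the others.

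**Pricing goods that can be shared.** It is well known that a seller may respond to sharing by charging one buyer for a whole group [Bakos et al., 1999; Varian, 2000]. Our wholesale menu is an instance of this. Alger [1999] studies nonlinear pricing with joint and multiple purchases, Sundararajan [2004] studies it under piracy, and Ali, Chen-Zion, and Lillethun [2020] study bargaining when information can be resold. The idea of leaving a rival a rent to keep it from competing harder appears in Gallini [1984].

**Selling lotteries.** Lotteries can screen heterogeneous buyers [Fay and Xie, 2008; Briest et al., 2010] or dispose of excess capacity [Zhang et al., 2015]. Neither motive is present in our base model. Closer in spirit, Admati and Pfleiderer [1986] show that a seller of information adds noise to limit leakage through asset prices. Liu et al. [2026] find that, for regular values, randomization does not help an auctioneer who faces an intermediary that designs its own mechanism. Our intermediary has a fixed fee and can make copies. Our treatment of repeat purchases follows the buy-many models of Briest et al. [2010] and Chawla et al. [2019].

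## 2 Model

There is one supplier, one intermediary, and $C\ge2$ identical consumers. Quality $w\ge0$ is measured in units of consumer utility. The intermediary receives an exogenous fee $\alpha>0$ from each consumer it serves, so its revenue is at most
$$A:=\alpha C.$$

Each output of quality $w$ costs the supplier $c(w)=\nu g(w)$, where $\nu>0$. Throughout, $g$ is continuously differentiable and strictly convex, with $g(0)=g'(0)=0$ and $g'(w)\to\infty$. We do not need AIJL's log-concavity assumption. There is no manual production, and buyers bear no costs besides their payments. We write
$$s(w)=w-c(w),\qquad w^*=\arg\max_{w\ge0}s(w),\qquad U=s(w^*).$$

An *item* is a positive price together with a distribution over quality that has finite mean and finite expected cost. Each purchase yields an independent draw. A *menu* is any set of items. A per-token price $\nu_1$ is the menu offering each deterministic quality $w>0$ at price $\nu_1g(w)$.

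A *plan* buys items one at a time, as a function of earlier draws. It stops almost surely and has finite expected payment. For a given plan, $Z$ denotes its best draw (zero if it buys nothing), $P$ its expected payment, and $K\ge\mathbb E\,c(Z)$ the supplier's expected cost.

**Stages of the game.**

1. The supplier posts a menu, which is open to everyone.
2. The intermediary follows a plan and publishes its best draw $w_m$.
3. Each consumer sees the menu and $w_m$. They either pay $\alpha$ to consume $w_m$ (option $M$), or follow their own plan and consume its best draw (option $D$).

**Example 1.** Let $C=100$, $\alpha=1$, and $c(w)=w^2/86$. The efficient quality for one consumer is $43$. If the supplier sells it at price $43$, the intermediary buys one copy and takes the whole market. No deterministic menu earns more than $100$ in the base model.

Suppose instead that the supplier charges $2.5$ for a tool that returns quality $61$ with probability $1/40$ and quality $1$ otherwise. Its mean quality is $2.5$, so consumers are willing to buy. The intermediary needs the good output to offer consumers any surplus. Obtaining it costs $40\cdot2.5=100$ in expectation, which exhausts the fees. The intermediary stays out, and the supplier earns about $140.7$. Theorem 1 implies that this menu is optimal.

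### 2.1 Utility functions

The supplier maximizes expected payments minus production costs. The intermediary maximizes expected fees minus payments, and we denote its utility by $R$. A consumer obtains $w_m-\alpha$ from option $M$, and from option $D$ obtains
$$u:=\max_{\text{plans}}\,(\mathbb EZ-P).$$
Consumers therefore choose $M$ when $w_m>u+\alpha$ and $D$ when $w_m<u+\alpha$.

### 2.2 Equilibrium concept and the optimal menu

An *outcome* is a menu together with sequentially optimal play in Stages 2 and 3, with finite payoffs. Until Section 5, either all consumers choose $M$ at $w_m=u+\alpha$ or all choose $D$. As usual in mechanism design, the supplier selects its preferred outcome. We write $\Pi^*$ for the optimal profit. It remains the supremum of profits if ties always favor the intermediary (Appendix B).

Two menus will suffice. The **wholesale menu** offers quality $\alpha$ at price $A$. Only the intermediary buys, and the profit is
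$$\Pi_I:=A-c(\alpha).$$

The **direct menu** offers a quality $Y^*$ at price $\mathbb EY^*$. If $w^*\le\alpha$ or $w^*\ge A$, then $Y^*$ is the constant $w^*$. Otherwise,
$$
Y^*=\begin{cases}H&\text{with probability } q=\dfrac{\alpha}{A+\alpha-H},\\[4pt] \alpha&\text{with probability }1-q,\end{cases}
\qquad
H=\arg\max_{\alpha\le h\le A}\frac{s(h)-s(\alpha)}{A+\alpha-h}.
$$
The maximizer $H$ is unique and exceeds $w^*$ (Lemma 10). Each consumer buys once, and the profit is
$$\Pi_D:=C\cdot\mathbb E\,s(Y^*).$$

**Theorem 1.** *The optimal profit is $\Pi^*=\max\{\Pi_I,\Pi_D\}$. In every optimal outcome, the intermediary and the consumers have utility zero, and:*

- *If $\Pi_I>\Pi_D$, the intermediary serves all consumers with quality $\alpha$.*
- *If $\Pi_D>\Pi_I$, the intermediary buys nothing, and each consumer's quality is distributed as $Y^*$.*

The proof is in Appendix B. Its main step is that the intermediary can imitate a consumer's plan repeatedly until it obtains content that every consumer strictly prefers. This reduces all adaptive behavior to one constraint: the quality $Y$ sold directly must satisfy $\mathbb EY\ge A\Pr[Y>\alpha]$.

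For deterministic products, this constraint forbids every quality in $(\alpha,A)$. A lottery can use such a quality, provided it does so rarely enough.

## 3 Characterization of Disintermediation

Following AIJL, the *intermediary usage* is the expected number of consumers who choose $M$. We compute it first for power costs and then for general costs.

### 3.1 Power costs: $g(w)=w^\beta$

**Theorem 2.** *Let $g(w)=w^\beta$ with $\beta>1$. There are thresholds $0<S_L<S_U<\infty$ such that, in every optimal outcome, the intermediary usage is*
$$\begin{cases}0&\text{if }\nu<S_L,\\ C&\text{if }S_L<\nu<S_U,\\ 0&\text{if }\nu>S_U.\end{cases}$$
*As $C\to\infty$ with $\alpha,\beta$ fixed,*
$$S_L\sim\frac{\alpha^{1-\beta}}{\beta}\left(\frac{\beta-1}{C}\right)^{(\beta-1)/\beta}.$$
*Every optimal outcome has random quality when*
$$\frac{\alpha^{1-\beta}\,C}{C^\beta+\beta C^{\beta-1}-1}<\nu<S_L.$$
*This range is nonempty for all large $C$, and for all $C\ge3$ if $\beta\ge2$. For $\beta=2$ and $C\ge3$,*
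$$S_L=\frac1{\alpha\,(1+1/C+2\sqrt{C-1})}.$$

For comparison, AIJL's lower threshold $T_L$ under competition is the smaller root of $\nu g(\alpha+U)=A$ (their Theorem 3). It has order $C^{-(\beta-1)}$. For $C>\beta/(\beta-1)$, their per-token monopolist has a threshold below $T_L$ (their Theorem 16).

Product design thus reverses the effect of monopoly on the lower threshold, and changes its exponent. With quadratic costs, $\alpha=1$, and $C=100$, we have $T_L\approx1/1592$ and $S_L\approx1/21$.

*Proof sketch of Theorem 2.* Take $\alpha=1$. Serving each consumer quality $1$ directly raises the same revenue as wholesale, but wastes $(C-1)\nu$ on duplicated production. Direct sales also let the supplier add a high-quality outcome with probability about $1/C$. About one consumer in the market receives it, which adds about $U$ to profit.

The supplier therefore switches when $U\approx C\nu$. Since $U$ is proportional to $\nu^{-1/(\beta-1)}$, this gives the stated order. The full proof is in Appendix C. ∎

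### 3.2 General costs

The same structure holds for every cost function in our model. Define
$$S_R:=\frac{A}{\alpha g'(A)+g(A)-g(\alpha)}.$$

**Theorem 3.** *There are thresholds $0<S_L<1/g'(\alpha)<S_U<\infty$ such that every optimal outcome has usage $C$ for $\nu\in(S_L,S_U)$ and usage $0$ for $\nu\notin[S_L,S_U]$. For $\nu\notin\{S_L,S_U\}$, the quality consumed is random if and only if $S_R<\nu<S_L$. This range is nonempty if and only if*
$$(A-\alpha)\,g'(A)>g(A)+(C-2)\,g(\alpha).\tag{1}$$

In particular, sufficiently cheap technology always removes the intermediary. This includes $g(w)=w^\beta e^w$, for which competing suppliers can sustain the intermediary at arbitrarily low costs (AIJL, Proposition 6).

When (1) holds, the product that first displaces the intermediary is unreliable. It becomes deterministic only once costs fall to $S_R$.

## 4 Welfare Consequences

By Theorem 1, the supplier captures all surplus, so social welfare equals $\Pi^*$. We compare it with a market without lotteries and with a market without the intermediary. Let
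$$\varepsilon:=\frac{A\,g'(A)}{g(A)}>1$$
be the elasticity of cost at $A$. Proofs are in Appendix D.

### 4.1 Supplier profit

Let $\Pi_{\det}$ be the optimal profit when every item must have deterministic quality.

**Theorem 4.** *We have*
$$\Pi_{\det}=\max\Big\{\Pi_I,\ C\max_{w\notin(\alpha,A)}s(w)\Big\}\qquad\text{and}\qquad\Pi^*\le\varepsilon\,\Pi_{\det}.$$
*For $g(w)=w^\beta$ and $\nu=A^{1-\beta}$, the ratio $\Pi^*/\Pi_{\det}$ tends to $\varepsilon=\beta$ as $C\to\infty$. For any $g$, if $A/g(A)\le\nu\le1/g'(\alpha)$, every optimal deterministic outcome has usage $C$.*

For power costs, the last statement shows that a deterministic supplier keeps the intermediary at least until $\nu$ falls to $(\alpha C)^{-(\beta-1)}$. The new exponent in Theorem 2 is therefore due to randomness.

### 4.2 Social welfare

Without the intermediary, the supplier sells $w^*$ at price $w^*$ to everyone, and welfare is $CU$.

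**Theorem 5.** *For all $g$ and $\nu$,*
$$\frac{CU}{\Pi^*}\le\frac{(C+1)^2}{4C}.$$
*For each $C$ and $\alpha$ this constant is best possible, even among power costs. Moreover, $\Pi^*<\varepsilon A$ whenever $\nu\ge A/g(A)$.*

For $g(w)=w^\beta$, the second statement says that welfare per consumer stays below $\beta\alpha$ until $\nu$ falls to $A^{1-\beta}$. By then, welfare per consumer without the intermediary has grown to order $\alpha C$. A loss of order $C$ therefore occurs for each fixed $\beta$.

In large markets, the intermediary serves nobody at this cost level. The loss comes entirely from the way the supplier distorts its product to keep the intermediary out.

## 5 Extensions

We now relax the assumption that indifferent consumers act alike. Proofs are in Appendix E.

### 5.1 Split audiences

Suppose that indifferent consumers may choose differently or randomize, and that the supplier still selects the outcome. This allows a **two-tier menu**, which offers quality $\alpha$ at price $\alpha$ and a premium quality $h\in[\alpha,A]$ at price $h$.

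The intermediary buys the basic tier. In expectation, $h/\alpha-1$ consumers buy the premium tier and the rest use the intermediary. The intermediary earns $A-h$, exactly what it would earn by copying the premium tier. The best such menu earns
$$\Pi_T:=\max_{\alpha\le h\le A}\ \Big(\frac h\alpha-1\Big)s(h)+s(\alpha).$$

**Theorem 6.** *With split audiences, the optimal profit is $\max\{\Pi_I,\Pi_D,\Pi_T\}$. If $\Pi_T<\max\{\Pi_I,\Pi_D\}$, every optimal outcome is as described in Theorem 1. If $\Pi_T>\max\{\Pi_I,\Pi_D\}$, the intermediary has positive usage and positive utility in every optimal outcome.*

The costs at which the intermediary survives now need not form an interval. For power costs, let $W=\nu^{-1/(\beta-1)}$ be the positive quality at which $s(W)=0$. Larger $W$ means cheaper technology.

**Theorem 7.** *Consider split audiences with $g(w)=w^\beta$, and let $W=\alpha C^\gamma$ for a fixed $\gamma>0$. For all sufficiently large $C$, the following menus are optimal, and every optimal outcome has the stated usage and utility.*

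| Technology level | Optimal menu | Usage | Intermediary utility |
|---|---|---|---|
| $\gamma<\min\{1/\beta,\,1/2\}$ | wholesale | $C$ | $0$ |
| $1/\beta<\gamma<1/2$ | direct, random | $0$ | $0$ |
| $1/2<\gamma<1$ | two-tier | $C-O(W)$ | $A-O(W)$ |
| $\gamma>1$ | direct, quality $w^*$ | $0$ | $0$ |

*For $\beta=2$ and $W=t\alpha\sqrt C$ with $t>0$ fixed, the first three rows hold for $t<2$, for $2<t<\sqrt{27}/2$, and for $t>\sqrt{27}/2$, respectively.*

For $\beta\ge2$ and large $C$, the intermediary is thus removed twice. Between the two exits it serves almost the whole market and keeps almost all of its fees. Better technology raises the value of the premium tier, until the supplier prefers to give up the mass market in order to protect it.

Splitting also limits the role of lotteries. In the second row, a lottery determines who serves the market but raises profit only by a factor $1+o(1)$.

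### 5.2 Entry and heterogeneous consumers

The two-tier menu relies on there being only one intermediary to placate. We now allow for entry, and we let consumer $j$ value quality $w$ at $\theta_jw$, where $\theta_j\in[1,\rho]$. The values are commonly known, but everyone faces the same menu. Ties may be split.

Let $v_j$ be consumer $j$'s utility given the published content. We call an outcome *contestable* if, almost surely, an outsider could not then profit by offering strictly better content. That is, every plan satisfies
$$\alpha\sum_{j=1}^C\Pr[\theta_jZ-\alpha>v_j]\le P.\tag{2}$$
The quantities $w^*$, $Y^*$, $\Pi_D$, and $\Pi^*$ keep their meanings from the base model.

**Theorem 8.** *If $\rho=1$, the optimal profit among contestable outcomes is $\Pi^*$. For any $\rho\ge1$, if $w^*>\alpha$ and $c(A/(4\rho))\ge A$, then:*

1. *The direct menu has a contestable outcome with profit at least $\Pi_D$.*
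2. *Every contestable outcome has profit at most $2\rho A$.*
3. *Every contestable outcome with deterministic items has profit at most $A+\rho(\rho-1)\alpha$.*

*In particular, let $g(w)=w^\beta$, and fix $\rho$ and $\gamma\in(1/\beta,1)$. If $W=\alpha C^\gamma$ and $C$ is sufficiently large, the direct menu strictly beats every contestable outcome with deterministic items.*

Under the threat of entry, both the advantage of lotteries and the ceiling on profit survive bounded heterogeneity. The direct menu requires no knowledge of individual values.

## 6 Discussion

We have characterized the optimal product of a monopolist whose output can be redistributed at a fixed fee. The supplier may choose random quality even though its costs are convex and its consumers are identical. In our model, observed unreliability therefore need not reflect a limit of the technology.

The analysis relies on a fixed fee and on the supplier's inability to identify the intermediary or forbid redistribution. It would be interesting to know how much licensing power removes the incentive to randomize. The exact optimum with heterogeneous consumers also remains open, since Theorem 8 gives only bounds in that case.

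## References

- A. Admati and P. Pfleiderer. A monopolistic market for information. *Journal of Economic Theory*, 39(2), 1986.
- I. Alger. Consumer strategies limiting the monopolist's power: Multiple and joint purchases. *RAND Journal of Economics*, 30(4), 1999.
- S. N. Ali, A. Chen-Zion, and E. Lillethun. Reselling information. arXiv:2004.01788, 2020.
- S. N. Ali, N. Immorlica, M. Jagadeesan, and B. Lucier. Flattening supply chains: When do technology improvements lead to disintermediation? arXiv:2502.20783, 2025.
- Y. Bakos, E. Brynjolfsson, and D. Lichtman. Shared information goods. *Journal of Law and Economics*, 42(1), 1999.
- D. Bergemann, A. Bonatti, and A. Smolin. The economics of large language models: Token allocation, fine-tuning, and optimal pricing. arXiv:2502.07736, 2025.
- P. Briest, S. Chawla, R. Kleinberg, and S. M. Weinberg. Pricing randomized allocations. *SODA*, 2010.
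- S. Chawla, Y. Teng, and C. Tzamos. Buy-many mechanisms are not much better than item pricing. *EC*, 2019.
- S. Fay and J. Xie. Probabilistic goods: A creative way of selling products and services. *Marketing Science*, 27(4), 2008.
- N. Gallini. Deterrence by market sharing: A strategic incentive for licensing. *American Economic Review*, 74(5), 1984.
- J. Liu, A. Rubinstein, E. N. Tas, S. M. Weinberg, and Q. Zhang. Single-item auctions with a monopolist intermediary. arXiv:2605.21934, 2026.
- L. Luo, E. Manzoor, N. Yang, and F. Yao. Paying creators for training data can increase AI displacement. arXiv:2611.20204, 2026.
- A. Sundararajan. Managing digital piracy: Pricing and protection. *Information Systems Research*, 15(3), 2004.
- H. Varian. Buying, sharing and renting information goods. *Journal of Industrial Economics*, 48(4), 2000.
- M. Weitzman. Optimal search for the best alternative. *Econometrica*, 47(3), 1979.
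- Z. Zhang, K. Joseph, and R. Subramaniam. Probabilistic selling in quality-differentiated markets. *Management Science*, 61(8), 2015.

## A Useful lemmas

For $B\ge0$, define
$$\pi(B):=\sup\big\{\mathbb E\,s(Y):\ Y\ge0,\ \ B\Pr[Y>\alpha]\le\mathbb EY<\infty\big\}.$$
Small positive constants are feasible, so $0<\pi(B)\le U$.

Fix an outcome with identical consumers, in which ties may be split. Let $N(w)$ be the expected number of consumers who choose $M$ when $w$ is published. It is $0$ below $u+\alpha$ and $C$ above, so it is nondecreasing. Let $k=C-\mathbb EN(w_m)$, and let $P_m$ and $K_m$ be the expected payment and cost of the intermediary's plan. Then
$$R=\alpha(C-k)-P_m\ge0.$$

Part (a) of the next lemma is a form of Weitzman's [1979] reservation value inequality.

**Lemma 9.**

*(a) Every plan satisfies $\mathbb E(Z-u)^+\le P$.*

*(b) Every plan satisfies $(A-R)\Pr[Z>u+\alpha]\le P$.*

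*(c) If $R>0$, then $N(w_m)>0$ almost surely.*

*(d) Suppose that $B\ge0$ and every plan satisfies $B\Pr[Z>u+\alpha]\le P$. Then any plan that is optimal for a consumer has $P-K\le\pi(B)$, with equality only if $u=0$ and $Z$ attains $\pi(B)$. The supplier's profit is at most*
$$P_m-K_m+k\,\pi(B)\ \le\ \Big(1-\frac kC\Big)\Pi_I-R+k\,\pi(B).\tag{3}$$

*Proof.* (a) A consumer can follow the plan and, if $Z<u$, start afresh with an optimal plan. This yields at least $\mathbb E\max\{Z,u\}-P$, which cannot exceed $u$.

(b) Let $q=\Pr[Z>u+\alpha]$, and assume $q>0$. The intermediary can repeat the plan until this event occurs. It then pays $P/q$ in expectation, by Wald's identity, and serves everyone. Hence $A-P/q\le R$.

(c) Let $f=\Pr[N(w_m)=0]$. On this event, the intermediary can run its plan once more before publishing. Since $N$ is nondecreasing, this earns $R+fR$. Hence $f=0$.

(d) An optimal plan has $\mathbb E(Z-u)=P$. By (a), $Y:=Z-u$ is nonnegative almost surely. By hypothesis, $Y$ is feasible for $\pi(B)$. Therefore
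$$P-K\le\mathbb EY-\mathbb E\,c(Y+u)\le\mathbb E\,s(Y)\le\pi(B).$$
Since $c$ is strictly increasing, equality throughout requires $u=0$.

Summing over the consumers who choose $D$ gives the first bound in (3). The event $N(w_m)>0$ has probability at least $1-k/C$ and implies $w_m\ge u+\alpha$. Hence $K_m\ge(1-k/C)c(\alpha)$, which gives the second bound. ∎

**Lemma 10.** *Let $B\ge\alpha$. If $w^*\notin(\alpha,B)$, the unique distribution attaining $\pi(B)$ is the constant $w^*$. Otherwise, it puts probability $\alpha/(B+\alpha-H)$ on $H$ and the rest on $\alpha$, where $H$ is the unique maximizer on $[\alpha,B]$ of*
$$\varphi(h)=\frac{\alpha\,(s(h)-s(\alpha))}{B+\alpha-h}.$$
*In that case $\pi(B)=s(\alpha)+\varphi(H)$, $H>w^*$, and $s(H)>s(\alpha)>0$. The distribution has mean $\alpha B/(B+\alpha-H)$. Finally, $H<B$ if and only if $\alpha s'(B)+s(B)-s(\alpha)<0$.*

*Proof.* In the first case the constant $w^*$ is feasible, and $w^*$ uniquely maximizes $s$.

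Suppose that $\alpha<w^*<B$. Then $s$ is strictly increasing on $[0,w^*]$, so $s(\alpha)>0$ and $\varphi(w^*)>0$. Take a feasible $Y$ and let $q=\Pr[Y>\alpha]$. If $q=0$, then $\mathbb E\,s(Y)\le s(\alpha)$. Otherwise, let $h=\mathbb E[Y\mid Y>\alpha]$. Monotonicity below $\alpha$ and Jensen's inequality above $\alpha$ give
$$\mathbb E\,s(Y)\le s(\alpha)+q\,(s(h)-s(\alpha)),$$
with equality only if $Y\in\{\alpha,h\}$ almost surely.

Feasibility gives $Bq\le\alpha+q(h-\alpha)$, that is, $q(B+\alpha-h)\le\alpha$. We bound the term $q(s(h)-s(\alpha))$ in three cases.

- If $s(h)\le s(\alpha)$, it is at most $0$.
- If $s(h)>s(\alpha)$ and $h>B$, it is less than $s(B)-s(\alpha)=\varphi(B)$.
- If $s(h)>s(\alpha)$ and $h\le B$, it is at most $\varphi(h)$, with equality only if $q=\alpha/(B+\alpha-h)$.

Conversely, for each $h\in(\alpha,B]$, the two-point distribution with this $q$ has mean $qB$. It is therefore feasible, and it has value $s(\alpha)+\varphi(h)$.

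It remains to maximize $\varphi$. Its derivative has the sign of
$$\psi(h)=s(h)+s'(h)(B+\alpha-h)-s(\alpha).$$
Up to a constant, $\psi(h)$ is the height at $B+\alpha$ of the tangent to $s$ at $h$. By strict concavity, $\psi$ is strictly decreasing on $[\alpha,B]$. Since $\psi(w^*)>0$, the maximizer is unique and exceeds $w^*$. It is below $B$ exactly when $\psi(B)<0$. ∎

In particular, $\Pi_D=C\pi(A)$.

## B Proofs for Section 2

*Proof of Theorem 1.* **Attainment.** Under the wholesale menu, $u=0$. Let ties go to $M$. Buying once gives the intermediary utility zero, which is optimal, and the supplier earns $\Pi_I$.

Under the direct menu, let ties go to $D$. A plan with $n$ expected purchases has $P=n\,\mathbb EY^*$. By Wald's identity,
$$\mathbb EZ\le n\,\mathbb EY^*=P,\qquad A\Pr[Z>\alpha]\le An\Pr[Y^*>\alpha]\le P.\tag{4}$$
Thus $u=0$, buying once is optimal for consumers, and staying out is optimal for the intermediary. The supplier earns $\Pi_D$.

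**Upper bound.** Apply (3) with $B=A-R$, as Lemma 9(b) permits. In the base model, $N$ takes only the values $0$ and $C$. If $R>0$, then Lemma 9(c) gives $k=0$, so profit is at most $\Pi_I-R<\Pi_I$. If $R=0$, profit is at most
$$\Big(1-\frac kC\Big)\Pi_I+\frac kC\,\Pi_D.\tag{5}$$

**Equality.** An optimal outcome has $R=0$ and is tight in (3). Tightness of the bound on $K_m$ forces $w_m=\alpha$ and $u=0$ whenever the intermediary serves anyone. Whenever a consumer chooses $D$, Lemmas 9(d) and 10 force $u=0$ and $Z\sim Y^*$. Consumers therefore have utility zero.

Finally, (5) forces $k=0$ if $\Pi_I>\Pi_D$, and $k=C$ if $\Pi_D>\Pi_I$. In the latter case $P_m=0$. ∎

**Ties in favor of the intermediary.** Only the direct menu needs adjusting. If $w^*>\alpha$, move a little probability from its top quality to $\alpha$, obtaining a lottery $Y$ with $\mathbb EY>A\Pr[Y>\alpha]$. If $w^*\le\alpha$, then $Y=Y^*$ already satisfies this.

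Charge $\mathbb EY-\eta$ for a small $\eta>0$. Then $u\ge\eta$, so consumers strictly reject published qualities of at most $\alpha$, and entry is strictly unprofitable. Each consumer buys at least once, at a margin arbitrarily close to $\pi(A)$.

## C Proofs for Section 3

### C.1 Proof of Theorem 3

The feasible set defining $\pi(A)$ does not depend on $\nu$. Hence $\Pi_D$ is a supremum of affine functions of $\nu$. Since $\Pi_I$ is affine, $\Pi_D-\Pi_I$ is a finite convex function on $(0,\infty)$. We check its sign in three places.

- At $\nu=1/g'(\alpha)$ we have $w^*=\alpha$, so it equals $-(C-1)c(\alpha)<0$.
- For small $\nu$ it is positive, since $\Pi_D\ge Cs(A)\to CA>A$.
- For large $\nu$ it is positive, since $\Pi_D>0>\Pi_I$.

It therefore has exactly two zeros, $S_L<1/g'(\alpha)<S_U$. It is negative between them and positive outside. Theorem 1 now gives the usage.

By Lemma 10, $Y^*$ is random exactly when $1/g'(A)<\nu<1/g'(\alpha)$ and
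$$\alpha s'(A)+s(A)-s(\alpha)=A\,(1-\nu/S_R)<0.$$
Strict convexity gives $Ag'(\alpha)<\alpha g'(A)+g(A)-g(\alpha)<Ag'(A)$, so $1/g'(A)<S_R<1/g'(\alpha)$. Thus $Y^*$ is random exactly when $S_R<\nu<1/g'(\alpha)$. Together with Theorem 1, this proves the claim about the quality consumed.

At $\nu=S_R$, the variable $Y^*$ is the constant $A$. Since $S_R<S_U$, we have $S_R<S_L$ exactly when $\Pi_D>\Pi_I$ at $S_R$, that is,
$$S_R\,\big(Cg(A)-g(\alpha)\big)<(C-1)A.$$
Substituting the definition of $S_R$ gives (1). ∎

### C.2 Proof of Theorem 2

Theorem 3 gives the thresholds and the range of random quality. Condition (1) becomes
$$\beta(C-1)>C+(C-2)C^{1-\beta}.$$
This holds for large $C$. It also holds when $\beta\ge2$ and $C\ge3$, since the right side is then less than $C+1\le2(C-1)$.

Measuring quality and money in units of $\alpha$ replaces $\nu$ by $\nu\alpha^{\beta-1}$, so we may assume $\alpha=1$. With $W=\nu^{-1/(\beta-1)}$, we have
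$$w^*=\beta^{-1/(\beta-1)}W,\qquad U=\kappa W,\qquad\kappa:=(\beta-1)\,\beta^{-\beta/(\beta-1)}.$$
When $1<w^*<C$, Lemma 10 with $B=C$ gives
$$\Pi_D-\Pi_I=C\varphi(H)-(C-1)\nu.\tag{6}$$

**Asymptotics.** Suppose that $W\to\infty$ and $W=o(C)$. We have $\varphi(H)\ge\varphi(w^*)$, and $H<W$ because $s(H)>0$. Therefore
$$U-1\le C\varphi(H)\le\frac{CU}{C+1-W}.$$
It follows that
$$\Pi_D-\Pi_I=(\kappa+o(1))\,W-(C-1)\,W^{1-\beta}.\tag{7}$$

For $W=tC^{1/\beta}$ with $t>0$ fixed, this equals $C^{1/\beta}(\kappa t-t^{1-\beta}+o(1))$. It is eventually positive if $t^\beta>1/\kappa$ and eventually negative if $t^\beta<1/\kappa$. These costs lie below $1/g'(1)$, so $S_L\sim(\kappa/C)^{(\beta-1)/\beta}$. This is the stated expression.

**Quadratic costs.** Let $\beta=2$ and $C\ge3$, so that $S_R<S_L<1/2$. For $\nu\in(S_R,1/2)$, put $b=C+2-1/\nu\in(1/C,C)$ and $d=C+1-h$. Then
$$\varphi(h)=\nu\,(C+b-d-Cb/d).$$
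This is maximized at $d=\sqrt{Cb}\in(1,C)$, with value $\nu(\sqrt C-\sqrt b)^2$. Thus (6) vanishes when $\sqrt b=\sqrt C-\sqrt{1-1/C}$, which gives $1/\nu=1+1/C+2\sqrt{C-1}$. ∎

Example 1 is the case $b=16$, $d=40$. In the same units, AIJL's threshold equation is $W^{1-\beta}(1+\kappa W)^\beta=C$. Its larger root satisfies $W\sim C/\kappa^\beta$, which gives the order of $T_L$ quoted in Section 3.1.

## D Proofs for Section 4

### D.1 Proof of Theorem 4

**Deterministic menus.** Here the variable $Y$ in Lemma 9(d) is constant. For $B=A$, feasibility then means $Y\notin(\alpha,A)$. The upper bound and attainment arguments of Theorem 1 give the formula for $\Pi_{\det}$.

Suppose that $A/g(A)\le\nu\le1/g'(\alpha)$. Then $s\le0$ on $[A,\infty)$, and $s\le s(\alpha)$ on $[0,\alpha]$. Since $0<Cs(\alpha)<\Pi_I$, the deterministic version of (5) forces usage $C$.

**Upper bound.** If $w^*\notin(\alpha,A)$, then $\Pi^*=\Pi_{\det}$. Assume that $\alpha<w^*<A$, and let $\nu'=\min\{\nu,A/g(A)\}$. Convexity gives
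$$c(H)\ge\nu'g(A)-\nu'g'(A)(A-H)\ge\min\{c(A),A\}-\varepsilon(A-H).$$
Hence $s(H)\le s(A)^++(\varepsilon-1)(A-H)$. Since $q(A-H)=\alpha(1-q)$, we obtain
$$\pi(A)\le(1-q)\big(\varepsilon\alpha-c(\alpha)\big)+q\,s(A)^+.\tag{8}$$

Write $\Pi=\Pi_{\det}$. We have $Cs(A)^+\le\Pi$ and
$$C\big(\varepsilon\alpha-c(\alpha)\big)=\varepsilon\Pi_I+(\varepsilon-C)c(\alpha)\le\varepsilon\Pi+(\varepsilon-1)c(\alpha).$$
Also $q\ge1/C$ and $c(\alpha)<\alpha$, so $(1-q)c(\alpha)\le q(C-1)c(\alpha)\le q\Pi$. Multiplying (8) by $C$ now gives
$$\Pi_D\le(1-q)\varepsilon\Pi+q(\varepsilon-1)\Pi+q\Pi=\varepsilon\Pi.$$

**Tightness.** Let $g(w)=w^\beta$ and $\nu=A^{1-\beta}$. For large $C$ we have $\Pi_{\det}=\Pi_I<A$. Fix $x\in(0,1)$. As $C\to\infty$,
$$\pi(A)\ge s(\alpha)+\varphi(xA)\ \longrightarrow\ \alpha+\alpha\,\frac{x-x^\beta}{1-x}=\alpha\,\frac{1-x^\beta}{1-x}.$$
Letting $x\to1$ shows that $\liminf\Pi^*/\Pi_{\det}\ge\beta$. ∎

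### D.2 Proof of Theorem 5

**Upper bound.** If $w^*\notin(\alpha,A)$, then $\Pi^*\ge CU$. Otherwise, let $Y$ equal $w^*$ with probability $\alpha/(A+\alpha-w^*)$ and $\alpha$ with the remaining probability. This is feasible for $\pi(A)$. Since $s(w)/w$ is decreasing,
$$\pi(A)\ge\frac U{w^*}\,\mathbb EY=\frac{U\alpha A}{w^*(A+\alpha-w^*)}\ge\frac{4\alpha A}{(A+\alpha)^2}\,U=\frac{4C}{(C+1)^2}\,U.$$

**Tightness.** Let $h=(A+\alpha)/2\in(\alpha,A)$ and $c(w)=(w/h)^\beta$. As $\beta\to\infty$, each of $w^*$, $U$, and $W=h^{\beta/(\beta-1)}$ tends to $h$. Since $H<W$, for large $\beta$ we have
$$\pi(A)\le\mathbb EY^*\le\frac{\alpha A}{A+\alpha-W}\ \longrightarrow\ \frac{\alpha A}{h}.$$
Also $\Pi_I<A\le C\alpha A/h$. Hence $\liminf CU/\Pi^*\ge h^2/(\alpha A)=(C+1)^2/(4C)$.

**The ceiling.** If $\nu\ge A/g(A)$, then $s(A)\le0$, so $w^*<A$. If $w^*\le\alpha$, then $\Pi_D=CU<A$. Otherwise, (8) gives $\Pi_D<\varepsilon A$. In both cases $\Pi_I<A<\varepsilon A$. ∎

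## E Proofs for Section 5

### E.1 Proof of Theorem 6

**Attainment.** Under a two-tier menu, $u=0$. When quality $\alpha$ is published, let each consumer buy the premium tier with probability $(h/\alpha-1)/C$ and choose $M$ otherwise. One purchase of either tier earns the intermediary $A-h\ge0$, and further purchases cannot help. It is therefore optimal to buy the basic tier, and the supplier attains $\Pi_T$. The values $\Pi_I$ and $\Pi_D$ are attained as before.

**Upper bound.** If $R=0$, the bound (5) and its equality analysis apply unchanged. To prove the theorem, it suffices to show that an outcome with $R>0$ earns either at most $\Pi_T$ or strictly less than $\max\{\Pi_I,\Pi_D\}$.

Let $R>0$ and $B=A-R=\alpha k+P_m<A$. By Lemma 9(c), $w_m\ge u+\alpha$ almost surely. Hence $K_m\ge c(\alpha)$, and Lemma 9(a) gives $P_m\ge\alpha$. Thus $0\le k\le B/\alpha-1$. By the first bound in (3), profit is at most
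$$B-\alpha k-c(\alpha)+k\,\pi(B).$$
This is affine in $k$. At $k=0$ it is less than $\Pi_I$. At $k=B/\alpha-1$ it equals
$$G(B):=(B/\alpha-1)\,\pi(B)+s(\alpha).$$
We bound $G(B)$ in three cases.

*Case 1: $w^*\notin(\alpha,A)$.* Then $G(B)\le(B/\alpha)U<CU=\Pi_D$.

*Case 2: $\alpha<w^*<A$ and $B\le w^*$.* Then $G(B)\le(w^*/\alpha-1)U+s(\alpha)\le\Pi_T$.

*Case 3: $\alpha<w^*<B$.* Let $H$ be given by Lemma 10 for this $B$, and let $\Delta=s(H)-s(\alpha)>0$. Then $G(B)=f(B)$, where
$$f(x)=\frac x\alpha\,s(\alpha)+\Delta\Big(1+\frac{H-2\alpha}{x+\alpha-H}\Big),\qquad x\in[H,A].$$
The function $f$ is convex if $H\ge2\alpha$ and increasing if $H<2\alpha$. Either way, $f(B)\le\max\{f(H),f(A)\}$.

At the left endpoint, $f(H)=(H/\alpha-1)s(H)+s(\alpha)\le\Pi_T$. For the right endpoint, let $V=s(\alpha)+\alpha\Delta/(A+\alpha-H)$, so that $s(\alpha)<V\le\pi(A)$. Then $f(A)=(C-1)V+s(\alpha)<\Pi_D$. ∎

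### E.2 Proof of Theorem 7

Normalize $\alpha=1$. If $\gamma>1$, then eventually $w^*>C$ and $U>1$. In that case $\Pi_D=CU$ exceeds both $\Pi_I$ and $\Pi_T\le(C-1)U+s(1)$. This gives the last row.

In all remaining cases, $W\to\infty$ and $W=o(C)$. By (7), both $\Pi_I$ and $\Pi_D$ equal $(1+o(1))C$. Substituting $h=xW$ in the definition of $\Pi_T$ gives
$$\Pi_T=(\lambda+o(1))\,W^2,\qquad\lambda:=\max_{0\le x\le1}x^2(1-x^{\beta-1})>0.$$
For $\beta=2$, we have $\kappa=1/4$ and $\lambda=4/27$.

**The first two rows.** Suppose that $\gamma<1/2$, or that $\beta=2$ and $t<\sqrt{27}/2$. Then eventually $\Pi_T<\Pi_I$. By (7), $\Pi_D-\Pi_I$ is eventually negative when $\gamma<1/\beta$ (respectively $t<2$). It is eventually positive when $\gamma>1/\beta$ (respectively $t>2$), and then $Y^*$ is random because $1<H<W<C$. Theorem 6 gives both rows.

**The third row.** Suppose that $1/2<\gamma<1$, or that $\beta=2$ and $t>\sqrt{27}/2$. Then $\liminf\Pi_T/C>1$. So a two-tier menu is optimal, and every optimal outcome has $R>0$. By the proof of Theorem 6, $B=C-R$ satisfies $G(B)\ge\Pi_T$.

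Choose a constant $L>1$ with $L/(L-1)<\liminf\Pi_T/C$. If $B\ge LW$, then Lemma 10 and $H<W$ give
$$G(B)\le B\,\pi(B)\le C\cdot\frac{B}{B+1-W}\le\frac{CL}{L-1}.$$
For large $C$ this is less than $\Pi_T$, a contradiction. Hence $B<LW$, so $R>C-LW$ and $k<LW$. ∎

### E.3 Proof of Theorem 8

**Identical consumers.** The wholesale outcome is contestable because every nonempty plan costs at least $A$. The direct outcome is contestable by (4).

Conversely, take any contestable outcome. If $k=0$, then (3) bounds profit by $\Pi_I$. If $k>0$, then with positive probability $v_j=u$ for all $j$. Condition (2) then lets us apply (3) with $B=A$, which bounds profit by $\Pi^*$.

**Part 1.** The hypotheses imply $\alpha<w^*<A$, so $Y^*\in\{\alpha,H\}$ and its price is $p=qA\ge\alpha$. Each consumer faces a finite-state stopping problem, in which one purchase yields $(\theta_j-1)p\ge0$. Some optimal plan therefore buys at least once.

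Since $(\theta_j-1)p\ge\theta_j\alpha-\alpha$, nobody strictly prefers published quality $\alpha$. Let ties go to $D$. By the second inequality in (4), neither the intermediary nor an outsider can profit. Each purchase earns the supplier $\pi(A)>0$ in expectation, so profit is at least $\Pi_D$.

**Setup for Parts 2 and 3.** Condition on $w_m$ and on the consumers' choices of option and plan. Let $Z_j$, $P_j$, and $K_j$ describe consumer $j$'s choice, with $(Z_j,P_j,K_j)=(w_m,\alpha,0)$ for option $M$. The intermediary spends at most its fees in expectation, so it suffices to bound $\sum_j(P_j-K_j)$.

Order consumers by increasing $\theta_j$, breaking ties by increasing $P_j$. Everyone has the same options, so for $i<j$,
$$\theta_i\,(\mathbb EZ_j-\mathbb EZ_i)\le P_j-P_i\le\theta_j\,(\mathbb EZ_j-\mathbb EZ_i).$$
Hence $\mathbb EZ_j$ and $P_j$ are nondecreasing in $j$. So is $r_j:=v_j/\theta_j\ge0$, which is the maximum of $\mathbb EZ-P/\theta_j$ over all options.

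Any quality above $r_j+\alpha$ therefore strictly attracts every consumer $i\le j$. Define
$$q_j=\Pr[Z_j>r_j+\alpha],\qquad y_j=\mathbb E\big[Z_j\,\mathbf 1\{Z_j>r_j+\alpha\}\big].$$
For a consumer who chooses $D$, condition (2) gives $q_j\le P_j/(\alpha j)$. We also have
$$P_j/\rho\le P_j/\theta_j=\mathbb EZ_j-r_j\le\alpha+y_j.$$

Call consumer $j$ *heavy* if $P_j>2\rho\alpha$ in Part 2, or if $P_j>\rho\alpha$ in Part 3. Heavy consumers choose $D$, and they satisfy $y_j\ge P_j/(2\rho)$. In Part 2 this follows from the last display. In Part 3, $Z_j$ is the constant $r_j+P_j/\theta_j>r_j+\alpha$, so $y_j=Z_j\ge P_j/\rho$.

**Heavy consumers are unprofitable in total.** For a heavy $j\ge C/2$, we have $y_j/q_j\ge\alpha j/(2\rho)\ge A/(4\rho)$. By hypothesis and convexity, $c(w)\ge4\rho w$ for all $w\ge A/(4\rho)$. Jensen's inequality gives
$$K_j\ge q_j\,c(y_j/q_j)\ge4\rho\,y_j\ge2P_j.$$
Match each heavy $j<C/2$ with consumer $C+1-j$, who is also heavy and pays at least as much. The loss on that consumer covers $P_j$. Thus $\sum_{j\text{ heavy}}(P_j-K_j)\le0$.

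**Part 2.** Every other consumer pays at most $2\rho\alpha$, so profit is at most $2\rho A$.

**Part 3.** Consider the consumers with $\alpha<P_i\le\rho\alpha$. If there are any, let $j$ be the last. Each of them has
$$\theta_iZ_j-\alpha>\theta_iZ_i-P_i=v_i.$$
By (2), there are at most $P_j/\alpha\le\rho$ such consumers. All other consumers who are not heavy pay at most $\alpha$. Profit is therefore at most $A+\rho(\rho-1)\alpha$.

**Power costs.** Let $W=\alpha C^\gamma$ with $1/\beta<\gamma<1$. Then $w^*\to\infty$ and
$$\frac{c(A/(4\rho))}{A}=(4\rho)^{-\beta}\,C^{(1-\gamma)(\beta-1)}\to\infty,$$
so the hypotheses hold for large $C$. By (7), $\Pi_D=A+(\kappa+o(1))W$. This eventually exceeds the bound in Part 3. ∎
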